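# Sharp Identification and Stability for Score-Calibrated Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-Calibrated Flow (SCF) learns a sampler for an unnormalized density by solving a fixed-point equation for the velocity field. Li et al. (2026a) proved that the ideal flow is its only solution. Their theorem concerns exact solutions, and it assumes that the unknown generated law has a smooth density and a weighted exponential moment.

We remove both assumptions on the generated law for every target whose score grows polynomially, and we weaken the growth condition on the velocity. Explicit collapsed flows show that the remaining growth and coefficient conditions are sharp in this generality.

We then treat approximate solutions, for log-Sobolev targets with Lipschitz score. Under the SCF coefficients, a field of linear growth with residual $\varepsilon$ has Wasserstein error $O((\log\log(1/\varepsilon))^{-1/2})$. This rate is optimal even for a Gaussian target. Another choice of coefficients gives $O(\varepsilon\log^2(1/\varepsilon))$ for regular fields, which is optimal up to the logarithm.

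## 1 Introduction

Flow matching reduces generative modeling to regression on samples from the target (Lipman et al., 2023). In Boltzmann sampling and maximum-entropy reinforcement learning (RL), only the target score is available. Several recent methods therefore regress on endpoints produced by the model itself (Havens et al., 2025; 2026; Blessing et al., 2026). The correct sampler is a fixed point of these schemes. The difficulty is to show that a model that is consistent with itself, or nearly so, is also close to the target.

Li et al. (2026a) settle the exact version of this question for SCF. Unlike earlier results (Appendix A), theirs does not presuppose that the model is the flow-matching field of its own output. It does restrict that output, and the authors point out that their exponential-moment assumption is hard to check. Their substitute, a global growth bound on the velocity, excludes the correct solution in the RL application (Section 4). The theorem also gives no information when the residual is small but nonzero.

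Our first observation is that the fixed-point equation itself controls the tails. A heavy tail would force the calibration weight to decay so quickly near the source that the coefficient condition of SCF would fail. Our second observation is that the coefficients also govern how much a small residual reveals.

We make three contributions.

1. **Identification without assumptions on the generated law.** For targets with polynomially growing score, we prove uniqueness among all probability measures, under a weaker growth condition. Counterexamples show that the hypotheses are sharp.
2. **The optimal stability rate.** We prove matching upper and lower bounds of order $(\log\log(1/\varepsilon))^{-1/2}$ for fields of linear growth.
3. **Coefficients with nearly linear stability.** We give a schedule within the SCF family for which the residual controls the error up to a squared logarithm.

## 2 Background

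### 2.1 Sampling from Unnormalized Densities

The target is $\pi\propto e^{\tau Q}$ on $\mathbb R^d$, with $Q\in C^1$ and score $f:=\tau\nabla Q$. The score has *polynomial growth* if $|f(y)|\le C(1+|y|)^q$ for some $C$ and $q\ge1$.

For the quantitative results, we call $\pi$ *regular* if $f$ is $K$-Lipschitz, with $K\ge1$, and $\pi$ satisfies the log-Sobolev inequality
$$\mathrm{KL}(\nu\|\pi)\le\tfrac{C_\pi}{2}I(\nu\|\pi),\qquad I(\nu\|\pi):=\int|\nabla\log\nu-f|^2\,d\nu .$$

### 2.2 Flow Matching

Let $X_0\sim p_0=\mathcal N(0,I)$ and $X_1\sim\rho$ be independent, where $\rho$ is any probability measure. Let $p_t^\rho$ be the law of $X_t=\alpha_tX_1+\beta_tX_0$. The functions $\alpha,\beta\in C^1([0,1])$ are positive on $(0,1)$ and satisfy $\alpha_0=\beta_1=0$, $\alpha_1=\beta_0=1$, and
$$\kappa_t:=\frac{\beta_t}{\alpha_t}(\dot\alpha_t\beta_t-\alpha_t\dot\beta_t)>0\qquad(0<t<1).$$
The *linear schedule* is $\alpha_t=t$, $\beta_t=1-t$. The flow-matching field of $\rho$ is
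$$v_t^\rho(x):=\frac{\dot\beta_t}{\beta_t}x+\frac{\alpha_t\kappa_t}{\beta_t^2}\,\mathbb E[X_1\mid X_t=x].$$
For a field $v$, let $\rho^v$ be the law of $Y_1$, where $\dot Y_t=v_t(Y_t)$ and $Y_0\sim p_0$. Appendix B.1 gives the conventions under which all these objects are defined.

### 2.3 Score-Calibrated Flow

Define the *calibration gap*
$$H_t^\rho(x):=\frac{\dot\alpha_t}{\alpha_t}x+\frac{\kappa_t}{\alpha_t}\mathbb E[f(X_1)\mid X_t=x]-v_t^\rho(x).$$
For measurable coefficients $\lambda_t>0$ and $\zeta_t\ge0$, the score-calibration operator with endpoint law $\rho$ can be written as
$$(\mathcal I^\rho v)_t:=v_t+(\lambda_t+\zeta_t)\Delta_t,\qquad \Delta_t:=v_t^\rho+w_tH_t^\rho-v_t,\qquad w_t:=\frac{\lambda_t}{\lambda_t+\zeta_t}.\tag{1}$$
SCF solves $v=\mathcal I^{\rho^v}v$. Its *default coefficients* use the linear schedule with $\lambda_t=t^2$ and $\zeta_t=\min\{C_*t^2,(1-t)^2\}$ for a constant $C_*>0$.

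The *SCF theorem* (Li et al., 2026a, Theorems 3.4 and 3.5) states that $v=\mathcal I^{\rho^v}v$ if and only if $\rho^v=\pi$ and $v=v^\pi$. It assumes that $\rho=\rho^v$ has a positive $C^1$ density and that, for some $t_0\in(0,1)$ and $\delta,\epsilon>0$,
$$\int_0^{t_0}w_t\frac{\kappa_t}{\beta_t^2}\,dt=\infty,\tag{D}$$
$$|v_t(x)|\le a_t+b_t|x|\ \text{ for }|x|\le\frac{\delta\beta_t^2}{\alpha_t},\qquad\text{with }\frac{\alpha_t}{\beta_t^2}a_t,\ b_t\in L^1(0,t_0),\tag{L}$$
$$\int e^{\epsilon|y|}(1+|f(y)|)\,\rho(dy)<\infty.\tag{M}$$

## 3 Identification and Stability

### 3.1 Optimality Condition for Velocity

We replace (L) by the following condition. There are $\delta>0$, a function $g\in L^1(0,t_0)$, and $\eta_t\ge0$ with $\eta_t\to0$ as $t\downarrow0$, such that
$$\frac{\alpha_t}{\beta_t^2}|v_t(x)|\le g_t+\eta_tw_t\frac{\kappa_t}{\beta_t^2}\qquad\text{for a.e. }t<t_0\text{ and all }|x|\le\frac{\delta\beta_t^2}{\alpha_t}.\tag{G}$$
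Condition (L) is the case $\eta\equiv0$. For the linear schedule with $w$ bounded below, (G) holds whenever $\sup_{|x|\le\delta/t}|v_t(x)|=o(t^{-2})$. The field $v^\pi$ satisfies (G) whenever $\pi$ has an exponential moment.

**Theorem 3.1.** *Let the coefficients satisfy (D), let $v$ satisfy (G), and let $\rho$ be any probability measure. Suppose that the target score has polynomial growth. Then*
$$v=\mathcal I^\rho v\ \text{ on }(0,1)\times\mathbb R^d\quad\Longleftrightarrow\quad\rho=\pi\ \text{ and }\ v=v^\pi .$$
*The same equivalence holds for an arbitrary target if $\rho$ satisfies (M).*

With $\rho=\rho^v$, the second assertion contains the SCF theorem. The first is the main improvement, because its hypotheses involve only the target, the coefficients, and the velocity near $t=0$. The endpoint law may a priori be singular or heavy-tailed. It may also come from a discretized solver or a replay buffer.

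We use the linear schedule for the rest of the main text. The next result shows that each hypothesis of the first assertion is needed.

**Proposition 3.2.**

1. *(Coefficients.) Suppose that (D) fails and $\int_{1/2}^1\frac{1-w_t}{1-t}\,dt=\infty$. For every target and every $y_*$ with $f(y_*)=0$, some field satisfying (L) has $v=\mathcal I^{\rho^v}v$ and $\rho^v=\delta_{y_*}$.*
2. *(Velocity growth.) Let $\pi=\mathcal N(0,1)$ and let $w_t\equiv w\in(0,1)$. Some field has $v=\mathcal I^{\rho^v}v$ and $\rho^v=\frac12(\delta_{-1}+\delta_1)$. For every constant $\eta>0$, this field satisfies the inequality in (G) with $\eta_t\equiv\eta$ and suitable $\delta$ and $g$.*
3. *(Score growth.) There are a smooth target $\pi$ on $\mathbb R$ and a smooth density $\rho\ne\pi$ such that, for all coefficients, the solution of $v=\mathcal I^\rho v$ satisfies (L).*

By part 1, every behavior near $t=0$ that violates (D) extends to a schedule with a spurious fixed point. Thus (D) is the weakest condition on the coefficients near the source under which Theorem 3.1 holds. Part 3 concerns a prescribed endpoint law, and we do not claim that $\rho=\rho^v$ there.

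For the default coefficients, differentiability in time can replace all growth and tail conditions.

**Proposition 3.3.** *Suppose that $w$ is not differentiable at some $t_*\in(0,1)$, while $t\mapsto v_t(x)$ is differentiable at $t_*$ for every $x$. Then, for every target, $v=\mathcal I^\rho v$ if and only if $\rho=\pi$ and $v=v^\pi$.*

The default $w$ has a corner at $t_*=1/(1+\sqrt{C_*})$. Networks that are smooth in time therefore have no spurious exact fixed points under these coefficients, even for heavy-tailed targets.

### 3.2 Approximate Optimality

We measure the failure of the fixed-point equation under the training distribution:
$$\mathcal R(v)^2:=\int_0^1\mathbb E_{X_t\sim p_t^{\rho^v}}\big|v_t(X_t)-(\mathcal I^{\rho^v}v)_t(X_t)\big|^2\,dt .$$
This is the SCF loss minus the mean conditional variance of its regression target. We consider coefficients that satisfy, as the default ones do,
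$$c_0t^2\le\lambda_t\le\lambda_t+\zeta_t\le C_0t^2\qquad\text{for some }c_0,C_0>0.\tag{2}$$

**Theorem 3.4.** *Assume (2).*

1. *Let $\pi$ be regular and $L>0$. There are $C,\varepsilon_0>0$, depending only on $\pi,L,c_0,C_0$, with the following property. If $|v_t(x)|\le L(1+|x|)$ everywhere and $\mathcal R(v)\le\varepsilon\le\varepsilon_0$, then*
$$W_2(\rho^v,\pi)\le\frac{C}{\sqrt{\log\log(1/\varepsilon)}} .$$
2. *Let $\pi=\mathcal N(0,1)$. For every sufficiently small $\varepsilon>0$, there is a field with $|v_t(x)|\le7(1+|x|)$ and $\mathcal R(v)\le\varepsilon$ such that $\rho^v$ has a smooth positive density and*
$$W_2(\rho^v,\pi)\ge\frac{1}{20\sqrt{\log\log(1/\varepsilon)}},\qquad \mathrm{TV}(\rho^v,\pi)\ge\frac1{20}.$$

The fields in part 2 meet all the standing assumptions of the SCF theorem. Under a uniform growth bound, a vanishing residual therefore forces convergence in $W_2$, possibly very slowly, but it does not force convergence in total variation.

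### 3.3 Coefficient Selection

Proposition 3.3 suggests choosing a weight that no regular field can follow. Write $t=\sum_{j\ge1}d_j(t)2^{-j}$ in binary and set
$$w_t:=1-\frac14\sum_{j\ge1}\frac{d_j(t)}{j^2}\in\Big[\frac12,1\Big],\qquad\lambda_t:=t^2w_t,\qquad\zeta_t:=t^2(1-w_t).\tag{3}$$
These coefficients satisfy (2) and (D). Let $t_K:=(1+(2K)^{-1/2})^{-1}\ge\frac12$, and write $\|\cdot\|$ for the $L^2$ norm of a random vector.

**Theorem 3.5.** *Let $\pi$ be regular and use the coefficients (3). Suppose that $X_1\sim\rho^v$ has finite second moment and that*
$$|v_t(x)-v_{t'}(x')|\le L\big(|x-x'|+(1+|x|)|t-t'|^{1/2}\big)\qquad\text{for all }x,x'\text{ and }t,t'\in[t_K,1).\tag{4}$$
*Put $B:=(1+L)(1+\sqrt d+\|X_1\|+\|f(X_1)\|)$. There is a universal constant $C$ such that $\mathcal R(v)\le\varepsilon$ implies*
$$W_2(\rho^v,\pi)\le C\,(1+KC_\pi)\,\varepsilon\log^2(2+B/\varepsilon).$$

Apart from $K$ and $C_\pi$, the dimension and the regularity constant enter only through the logarithm. The linear dependence on $\varepsilon$ cannot be improved. Indeed, take $\pi=\mathcal N(0,I)$ and $\rho=\mathcal N(a,I)$. Then $H^\rho_t=-(1-t)a/t^2$, so $\mathcal R(v^\rho)\le|a|=W_2(\rho,\pi)$.

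Theorems 3.4 and 3.5 concern different classes of fields. The faster rate uses both the coefficients (3) and the regularity (4).

## 4 Applications to Generative Online Reinforcement Learning

For actions in $(-1,1)^d$, SCF targets the latent density
$$\widetilde\pi(x)\propto e^{\tau Q(\tanh x)}\prod_i(1-\tanh^2x_i).$$
Suppose that the critic is $C^1$ on the closed cube. Then the latent score is bounded, and $\int e^{2|x|}\widetilde\pi(x)\,dx=\infty$.

The checkable criterion of Li et al. (2026a, Proposition B.5) forces $\rho^v$ to have all exponential moments. Hence no field that it covers generates $\widetilde\pi$.

Theorem 3.1 applies directly. Suppose that $\zeta_t\le C\lambda_t$, and that $|v_t(x)|\le L(1+|x|)$ for small $t$ and $|x|\le\delta/t$. Then every fixed point generates exactly the Boltzmann policy, with no assumption on the distribution of the actor's output.

## 5 Conclusion

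For targets with polynomially growing score, the SCF equation identifies the target without any prior knowledge of the generated law. We also determined the worst-case error of its approximate solutions under linear growth, and gave coefficients with nearly linear stability.

Two questions remain. Our self-generated counterexamples are atomic, so we do not know whether (D) is necessary when $\rho^v$ must have a positive density. Our bounds also describe what a small residual certifies; they do not show that training attains one.

## A Related Work

**Uniqueness of self-consistent samplers.** Havens et al. (2025) prove uniqueness for Adjoint Sampling under invariance by the reciprocal projection. Cheng et al. (2026) prove it when the sampler reproduces the interpolant marginals on which it was trained. Li et al. (2026b) analyze a different iteration, restricted to flow-matching fields.

The closest result is the SCF theorem. We take from its proof the scaling $x=\beta_t^2\xi/\alpha_t$ and the argument that identifies $\rho$ once (M) is known, which we extend to measures. The new step in Theorem 3.1 is Proposition B.2, which derives (M).

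**Error bounds.** The identity $H^\pi=0$ is the target score identity (De Bortoli et al., 2024), and $H^\rho$ is a smoothed Stein residual. Gorham et al. (2019) bound Wasserstein distances by Stein discrepancies, and Dupuis et al. (2026) bound them by score-matching losses. The SCF residual is harder to use, because $wH^\rho$ can cancel against $v^\rho-v$ in (1). We know of no earlier stability theorem for it.

**Techniques.** Proposition B.2 uses the growth argument of Borel (1897) and the martingale property behind stochastic localization (Eldan, 2013). Our lower bound hides a perturbation on a set of small probability, as do the counterexamples of Li et al. (2024) and Zhou (2026) for supervised models.

## B Proofs of Theoretical Results

### B.1 Regularity Conditions

Writing $\rho^v$ presupposes that, for $p_0$-almost every initial point, the ODE has a unique solution on $[0,1)$ with a measurable limit $Y_1$. Writing $H^\rho$ or $\mathcal I^\rho$ presupposes that the posterior means exist, that is,
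$$\int|f(y)|e^{-s|y|^2/2}\rho(dy)<\infty\qquad\text{for all }s>0.$$
This is automatic when $f$ has polynomial growth.

Define
$$Z(s,\xi):=\int e^{\xi\cdot y-s|y|^2/2}\rho(dy),\qquad\rho_{s,\xi}(dy):=Z(s,\xi)^{-1}e^{\xi\cdot y-s|y|^2/2}\rho(dy).$$
Let $m=\nabla_\xi\log Z$ and $F$ be the means of $y$ and $f(y)$ under $\rho_{s,\xi}$, and put $G:=F+\xi-sm$.

The posterior of $X_1$ given $X_t=x$ is $\rho_{s,\xi}$, with $s=\alpha_t^2/\beta_t^2$ and $\xi=\alpha_tx/\beta_t^2$. Since $\dot\alpha_t/\alpha_t-\dot\beta_t/\beta_t=\kappa_t/\beta_t^2=\dot s/(2s)$, we have
$$v_t^\rho(x)=\frac{\dot\beta_t}{\beta_t}x+\frac{\kappa_t}{\alpha_t}\,s\,m(s,\xi),\qquad H_t^\rho(x)=\frac{\kappa_t}{\alpha_t}G(s,\xi).\tag{5}$$
If $\rho=\pi$, then $ZG=\int\nabla_y\big(\pi(y)e^{\xi\cdot y-s|y|^2/2}\big)dy=0$, so $H^\pi=0$. The converse also holds.

**Proposition B.1.** *Let $s>0$, or let $s=0$ and assume (M). If $G(s,\xi)=0$ for all $\xi$ near $0$, then $\rho=\pi$.*

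*Proof.* Put $\nu:=e^{-s|y|^2/2}\rho$ and $b(y):=f(y)-sy$. The function $ZG=\int(b+\xi)e^{\xi\cdot y}d\nu$ is holomorphic on a tube $|\operatorname{Re}\xi|<\epsilon$, so it vanishes there. Thus
$$\int(\nabla\varphi+b\varphi)\,d\nu=0$$
for $\varphi=e^{i\omega\cdot y}$. Fourier inversion extends this to $\varphi\in C_c^\infty$, and mollification extends it to $\varphi\in C_c^1$.

Take $\varphi=\psi e^{s|y|^2/2}/\pi$ with $\psi\in C_c^\infty$. This gives $\int\nabla\psi\,\pi^{-1}d\rho=0$. Hence $\pi^{-1}\rho$ is a multiple of Lebesgue measure, and normalization gives $\rho=\pi$. ∎

### B.2 Velocity Optimality Conditions

Suppose that $v=\mathcal I^\rho v$, and put $\theta(s):=w_t/s$. By (1) and (5),
$$\frac{\alpha_t}{\beta_t^2}v_t(x)=\frac{\dot\beta_t}{\beta_t}\xi+\frac{\dot s}{2}\big(m(s,\xi)+\theta(s)G(s,\xi)\big).\tag{6}$$
Under (G), it follows that for almost every small $s$,
$$|m(s,\xi)+\theta(s)G(s,\xi)|\le A(s)+\eta(s)\theta(s)\qquad\text{for all }|\xi|\le\delta.\tag{7}$$
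Here $\eta(s)\to0$, and $A(s):=2(g_t+\delta|\dot\beta_t/\beta_t|)/\dot s$ is integrable in $s$ near $0$. Moreover $0<\theta(s)\le1/s$, and (D) says that $\theta$ is not integrable near $0$.

**Proposition B.2.** *Suppose that $f$ has polynomial growth and that (7) holds. If $\int e^{\epsilon|y|}\rho(dy)=\infty$ for every $\epsilon>0$, then $\theta$ is integrable near $0$.*

*Proof.* Set
$$c:=\frac{\delta}{16\sqrt d},\qquad a:=\frac{c}{300},\qquad J_s(r):=\max_{|\xi|\le r}|m(s,\xi)|.$$
The assertions below hold for all $s\in(0,s_1]$, with $s_1$ sufficiently small. Constants do not depend on $s$.

*Step 1: the size of the posterior mean.* Since $Z(s,0)\le1$, we have $\log Z(s,\xi)\le\frac a2J_s(a/2)$ for $|\xi|\le a/2$. By hypothesis and monotone convergence, $\sum_{i,\pm}Z(s,\pm\frac a2e_i)\to\infty$ as $s\downarrow0$. Hence $J_s(a/2)\to\infty$.

For an upper bound, let $|\xi|\le a$ and let $n$ be a unit vector. Convexity gives
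$$a\,n\cdot m(s,\xi)\le\log Z(s,\xi+an)-\log Z(s,\xi)\le\frac{2a^2}{s}+C .$$
We used that $Z(s,\xi')\le e^{|\xi'|^2/(2s)}$, and that $Z$ is bounded below for $s\le1$ and $|\xi|\le a$. Therefore $J_s(a)\le3a/s$.

*Step 2: a posterior with a large mean and a light tail.* Let $r_0:=a/2$ and $r_{k+1}:=r_k+J_s(r_k)^{-1/2}$. Stop at the first $k$ with $J_s(r_{k+1})\le2J_s(r_k)$. Up to that index, $J_s(r_k)\ge2^kJ_s(r_0)$, so
$$r_{k+1}\le a/2+4J_s(r_0)^{-1/2}\le a.$$
Since $J_s(a)$ is finite, the procedure stops.

At the final index, put $J:=J_s(r_k)$ and choose $|\xi|\le r_k$ with $|m(s,\xi)|=J$. For $X\sim\rho_{s,\xi}$ and each coordinate $i$,
$$\mathbb E\,e^{\pm e_i\cdot X/\sqrt J}=\frac{Z(s,\xi\pm e_i/\sqrt J)}{Z(s,\xi)}\le e^{2\sqrt J}.$$
For $y\ge4J$ we have $(y-2J)/\sqrt J\ge\sqrt y$. Markov's inequality therefore gives
$$\mathbb P(|X|>\sqrt d\,y)\le2d\,e^{-\sqrt y}\qquad(y\ge4J).\tag{8}$$
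Put $b:=c/J$. By Step 1, $100s\le b\le c/J_s(a/2)$. In particular, $b\to0$ as $s\downarrow0$.

*Step 3: transferring (7) from later times.* Fix $u\in(s,b]$ at which (7) holds. Let $N$ be an independent standard Gaussian and set
$$\Xi:=\xi+(u-s)X+\sqrt{u-s}\,N.$$
By Bayes' rule, the law of $X$ given $\Xi$ is $\rho_{u,\Xi}$. Put $V:=X+\theta(u)(f(X)+\Xi-uX)$. Then
$$\mathbb E[V\mid\Xi]=m(u,\Xi)+\theta(u)G(u,\Xi),\qquad\mathbb EV=m(s,\xi)+\theta(u)G(s,\xi).$$

Apply (8) with $y=4c/u\ge4J$, so that $\sqrt d\,y=\delta/(4u)$. Together with $|\xi|\le\delta/2$ and the Gaussian tail bound, this gives $\mathbb P(|\Xi|>\delta)\le Ce^{-c'/\sqrt u}$ for some $c'>0$.

Also, (8), $J\le c/u$, $\theta(u)\le1/u$, and polynomial growth give $\|V\|\le Cu^{-q-1}$. By Cauchy–Schwarz, $\mathbb E[|V|\mathbf 1_{|\Xi|>\delta}]\le1$ once $b$ is small. On the event $|\Xi|\le\delta$ we use (7). We conclude that
$$\big|J-\theta(u)|G(s,\xi)|\big|\le|\mathbb EV|\le1+A(u)+\eta(u)\theta(u)\qquad\text{for a.e. }u\in(s,b].\tag{9}$$

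*Step 4: geometric decay.* For $s_1$ small, $\int_0^b(1+A)\le c/100$ and $\eta\le c/100$ on $(0,b]$. Write $\Theta(I):=\int_I\theta$ and $\gamma:=|G(s,\xi)|/c$. Integrating (9) over an interval $I\subset[s,b]$ gives
$$\big||I|/b-\gamma\,\Theta(I)\big|\le0.01\,(1+\Theta(I)).\tag{10}$$

Let $W(r):=\Theta([r,2r])\le\log2<1$ and $s^+:=b/2\ge50s$. Taking $I=[b/2,b]$ in (10) gives $(\gamma-0.01)W(s^+)\ge0.47$. For general $I$, (10) gives $(\gamma-0.01)\Theta(I)\le|I|/b+0.01$. Hence
$$\Theta(I)\le\frac{|I|/b+0.01}{0.47}\,W(s^+).$$
In particular, $W(s)\le\frac12W(s^+)$ and $\Theta([s,s^+])\le3W(s^+)$.

Starting from any $s^{(0)}\le s_1$, iterate $s^{(j+1)}:=(s^{(j)})^+$ until $s^{(n)}>s_1$. Then $W(s^{(j)})\le2^{j-n}$, so
$$\Theta([s^{(0)},s_1])\le3\sum_{j=1}^n2^{j-n}\le6.$$
Letting $s^{(0)}\downarrow0$ proves the claim. ∎

**Proof of Theorem 3.1.** If $\rho=\pi$, then $H^\rho=0$, and by (1) the equation is equivalent to $v=v^\pi$. It remains to show that the equation forces $\rho=\pi$.

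If $f$ has polynomial growth, then (D) and Proposition B.2 give an exponential moment of $\rho$. Decreasing the exponent gives (M). So we may assume (M) in both cases.

Fix $|\xi|<\min\{\delta,\epsilon\}$. By dominated convergence, $m(s,\xi)$ stays bounded and $G(s,\xi)\to G(0,\xi)$ as $s\downarrow0$. If $G(0,\xi)\neq0$, then (7) gives
$$\tfrac12|G(0,\xi)|\,\theta(s)\le A(s)+|m(s,\xi)|$$
for almost every small $s$, contradicting (D). Thus $G(0,\cdot)$ vanishes near $0$, and Proposition B.1 gives $\rho=\pi$. ∎

**Proof of Proposition 3.3.** Suppose that $v=\mathcal I^\rho v$ and $\rho\ne\pi$. By Proposition B.1, $H^\rho_{t_*}(x)\ne0$ for some $x$. Differentiation under the integral shows that $v^\rho$ and $H^\rho$ are smooth on $(0,1)\times\mathbb R^d$. Near $t_*$,
$$w_t=\frac{(v_t(x)-v_t^\rho(x))\cdot H_t^\rho(x)}{|H_t^\rho(x)|^2}.$$
The right side is differentiable at $t_*$, a contradiction. Hence $\rho=\pi$, and for this law the equation is equivalent to $v=v^\pi$. ∎

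### B.3 Counterexamples

**Proof of Proposition 3.2.** In each part we specify $\rho$ and set $v:=v^\rho+wH^\rho$, so that $v=\mathcal I^\rho v$.

*Part 1.* For $\rho=\delta_{y_*}$,
$$v_t(x)=(1-w_t)\frac{y_*-x}{1-t}+w_t\frac xt.$$
Since (D) fails, $w_t/t$ is integrable, so (L) holds. The ODE has the unique solution
$$Y_t=ty_*+Y_0\exp\int_0^t\Big(\frac{w_r}{r}-\frac{1-w_r}{1-r}\Big)dr,$$
which tends to $y_*$ as $t\uparrow1$. Thus $\rho^v=\rho$.

*Part 2.* For $\rho=\frac12(\delta_{-1}+\delta_1)$ we have $m=\tanh\xi$ and $F=-\tanh\xi$, where $\xi=tx/(1-t)^2$. Hence
$$v_t(x)=(1-w)\frac{\tanh\xi-x}{1-t}+w\Big(\frac xt-\frac{1-t}{t^2}\tanh\xi\Big).$$
The last bracket equals $-\frac{x}{1-t}+\frac{1-t}{t^2}(\xi-\tanh\xi)$, so $v$ is smooth on $[0,1)\times\mathbb R$. It has linear growth in $x$ on compact subintervals of $(0,1)$, so its solutions exist uniquely on $[0,1)$. Since $|\xi-\tanh\xi|\le|\xi|^3/3$, identity (6) gives the inequality in (G) with $\eta_t\equiv\delta^3/3$, for any $\delta>0$.

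The field is odd, so $Y_0>0$ implies $Y_t>0$. For $t$ near $1$ and $0<x\le\frac12$, concavity gives $\tanh\xi\ge\frac32x$. Therefore
$$v_t(x)\ge\Big(\frac{1-w}{3(1-t)}-\frac{w(1-t)}{t^2}\Big)\tanh\xi>0.$$
So $Y_t$ is bounded away from $0$ near $t=1$, and $(1-\tanh\xi)/(1-t)$ is bounded along the trajectory. Thus $z_t:=Y_t-1$ satisfies
$$\dot z_t=\Big(\frac wt-\frac{1-w}{1-t}\Big)z_t+O(1).$$
Variation of constants gives $z_t=O((1-t)^{1-w})$. By symmetry, $Y_1=\operatorname{sign}Y_0$ and $\rho^v=\rho$.

*Part 3.* Let $\rho(y)\propto\exp(-2\sqrt{1+y^2}-y\sin y)$, and let $U(y):=\int_0^y\sin z/\rho(z)\,dz$. Both functions are even. On a period of the sine starting at $p>0$, the positive half-wave contributes at least $ce^{5p/2}$ to $U$. The following negative half-wave removes at most $Ce^{2p}$. So $U$ is bounded below, and $\pi\propto\rho e^{-U}$ is a smooth density different from $\rho$.

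We have $f\rho-\rho'=-\sin y$, so $f\rho$ is bounded. Integration by parts gives
$$|ZG|=\Big|\int\sin(y)\,e^{\xi y-sy^2/2}dy\Big|\le Cs^{-1/2}e^{(\xi^2-1)/(2s)}.$$
Since $\rho(y)\le Ce^{-|y|}$, the functions $m$, $1/Z$, and $G/s$ are bounded for $|\xi|\le\frac12$ and $s\le1$. Now (6) gives (L). ∎

### B.4 The Optimal Rate under Linear Growth

The log-Sobolev inequality implies $W_2^2(\nu,\pi)\le2C_\pi\mathrm{KL}(\nu\|\pi)$ (Otto and Villani, 2000; Bobkov et al., 2001). Hence
$$W_2(\nu,\pi)\le C_\pi\sqrt{I(\nu\|\pi)}.\tag{11}$$

**Proof of Theorem 3.4, part 1.** Put $\rho:=\rho^v$ and $\ell:=\log(1/\varepsilon)$, which we may take to be large. Grönwall's inequality gives $1+|Y_1|\le e^L(1+|Y_0|)$. So there is $a=a(L)\ge1$ with $\int e^{|y|^2/a}d\rho\le C$. Consequently,
$$\int(1+|y|)^3e^{\xi\cdot y}d\rho\le Ce^{a|\xi|^2/2}.\tag{12}$$
Define the entire functions
$$\mathcal M(\xi):=\int(f(y)+\xi)e^{\xi\cdot y}d\rho,\qquad\Lambda(\xi):=e^{-a\,\xi\cdot\xi}\mathcal M(\xi).$$

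*Step 1: real arguments.* By (1) and (2), some $t\in[\ell^{-1/4},2\ell^{-1/4}]$ satisfies $t^2\|\Delta_t(X_t)\|\le C\varepsilon\ell^{1/8}$. With $x=(1-t)^2\xi/t$, identity (5) gives
$$w_t(\xi+F)=\frac{t^2}{1-t}\Big(\Delta_t(x)+v_t(x)+\frac{x}{1-t}\Big)-(1-w_t)\,s\,m .$$
Here $w_t\ge c_0/C_0$ and $t^2(|v_t(x)|+|x|)\le Ct(1+|\xi|)$. By (12), $Z$ and $Z|m|$ are at most $Ce^{a|\xi|^2/2}$, and
$$|Z(\xi+F)-\mathcal M|\le Cs(1+|\xi|)e^{a|\xi|^2/2}.$$
Therefore
$$|\Lambda(\xi)|\le Ct^2|\Delta_t(x)|Z(s,\xi)+Ct(1+|\xi|)e^{-a|\xi|^2/2}.$$

Under $p_t^\rho$, the variable $\xi=sX_1+\sqrt sX_0$ has density $c_ds^{-d/2}e^{-|\xi|^2/(2s)}Z(s,\xi)$, and $s\ge\ell^{-1/2}$. So the first term has integral at most $C\varepsilon\ell^{1/8}e^{\ell^{3/4}/2}$ over $|\xi|\le\ell^{1/8}$. Outside this ball we use $|\Lambda|\le C(1+|\xi|)e^{-a|\xi|^2/2}$. Since $\varepsilon=e^{-\ell}$, we obtain
$$\int_{\mathbb R^d}|\Lambda|\le C\ell^{-1/4}.$$

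*Step 2: imaginary arguments.* A Gaussian integral gives the Fourier transform
$$\widehat\Lambda(p)=C\int\Big(f(y)+\frac{y-ip}{2a}\Big)e^{(y-ip)\cdot(y-ip)/(4a)}\rho(dy).$$
Thus $|\widehat\Lambda(p)|\le Ce^{-|p|^2/(5a)}$. Step 1 gives $|\widehat\Lambda|\le C\ell^{-1/4}$. The geometric mean of these bounds is $C\ell^{-1/8}e^{-|p|^2/(10a)}$.

Fourier inversion remains valid at complex arguments, because both sides are entire. Hence, for $\omega\in\mathbb R^d$,
$$|\mathcal M(i\omega)|\le|\Lambda(i\omega)|\le C\ell^{-1/8}e^{5a|\omega|^2/2}\le C\ell^{-1/16}\qquad\text{if }|\omega|\le\Omega:=\sqrt{\frac{\log\ell}{40a}}.\tag{13}$$

*Step 3: band-limited smoothing.* Let $N$ have density $k(y)\propto\prod_i(\sin y_i/y_i)^8$. Its Fourier transform is supported in $[-8,8]^d$, and both $N$ and $\nabla\log k(N)$ have finite fourth moments.

Put $\sigma:=8\sqrt d/\Omega$ and $Y:=X_1+\sigma N$, with $N$ independent of $X_1$. Let $k_\sigma$ be the density of $\sigma N$, and let $\nu:=\rho*k_\sigma$. The function $\psi:=(f\rho)*k_\sigma-\nabla\nu$ has Fourier transform $\mathcal M(-i\omega)\widehat{k_\sigma}(\omega)$. By (13),
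$$\sup|\psi|\le C\Omega^d\ell^{-1/16}\le C\ell^{-1/20}.$$

Set $h:=\psi/\nu$. Then $h(Y)=\mathbb E[f(X_1)-\sigma^{-1}\nabla\log k(N)\mid Y]$, so $\mathbb E|h(Y)|^4\le C\Omega^4$. Where $\nu\ge\ell^{-1/40}$, we have $|h|\le C\ell^{-1/40}$. With $R:=\ell^{1/(80d)}$,
$$\mathbb P\big(\nu(Y)<\ell^{-1/40}\big)\le CR^{-2}+CR^d\ell^{-1/40}\le C\ell^{-1/(80d)}.$$
By Cauchy–Schwarz, $\|h(Y)\|$ is bounded by a negative power of $\ell$, and hence by $C/\Omega$.

Finally,
$$\nabla\log\nu(Y)-f(Y)=\mathbb E[f(X_1)-f(Y)\mid Y]-h(Y),$$
so $\sqrt{I(\nu\|\pi)}\le K\sigma\|N\|+C/\Omega$. By (11), $W_2(\rho,\pi)\le\sigma\|N\|+W_2(\nu,\pi)\le C/\Omega$. ∎

**Proof of Theorem 3.4, part 2.** Let $k^2:=3\log\log(1/\varepsilon)$, $R:=e^{k^2/5}$, and $b:=ke^{(1-k^2)/2}\le1$. Define
$$\rho:=(1+\phi)\,\pi,\qquad\phi(y):=\tfrac14(\sin ky-b\sin y).$$
Since $\phi$ is odd and $|\phi|\le\frac12$, this is a smooth positive density. As $k\to\infty$, $\int\sin(ky)(\rho-\pi)\,dy\to\frac18$. For small $\varepsilon$, this gives $W_2(\rho,\pi)\ge W_1(\rho,\pi)\ge1/(10k)$ and $\mathrm{TV}(\rho,\pi)\ge1/20$. It remains to generate $\rho$ by a field with small residual.

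*Step 1: the calibration gap.* Put $n_t:=t^2+(1-t)^2\in[\frac12,1]$. The posterior under $\pi$ is $\mathcal N(\mu,\varsigma)$, with $\mu=tx/n_t$ and $\varsigma=(1-t)^2/n_t$. The posterior mean of $\phi$ is
$$P=\tfrac14\big(e^{-k^2\varsigma/2}\sin k\mu-be^{-\varsigma/2}\sin\mu\big).$$
Gaussian integration by parts gives
$$G=-\frac{\partial_\mu P}{1+P},\qquad v_t^\rho(x)=\frac{(2t-1)x-(1-t)G}{n_t},\qquad H_t^\rho=\frac{1-t}{t^2}G .$$
Since $1-t\le\sqrt\varsigma$, we have $(1-t)|G|\le\frac12(k\sqrt\varsigma\,e^{-k^2\varsigma/2}+1)\le1$. Hence $|v_t^\rho(x)|\le2(1+|x|)$ and $|H_t^\rho|\le t^{-2}$.

The choice of $b$ gives
$$4\,\partial_\mu P=ke^{-k^2/2}\big(e^{k^2(1-\varsigma)/2}\cos k\mu-e^{(1-\varsigma)/2}\cos\mu\big).$$
For $t\le\frac12$, we have $1-\varsigma\le\min\{2t^2,\frac12\}$ and $|\mu|\le2t|x|$. So each of the two terms in the bracket differs from $1$ by at most $Ck^2e^{k^2/4}t^2(1+x^2)$. It follows that $H^\rho$ is smooth on $[0,1]\times\mathbb R$ and that, for large $k$,
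$$|H_t^\rho(x)|\le Ck^3e^{-k^2/4}(1+x^2)\le(1+x^2)/R\qquad(t\le\tfrac12).$$

Let $\widetilde H_t(x):=\chi(x/R)H_t^\rho(x)$, where $\chi$ is smooth and $\mathbf 1_{[-1,1]}\le\chi\le\mathbf 1_{[-2,2]}$. Then $|\widetilde H_t(x)|\le4(1+|x|)$ for all $t$.

*Step 2: generating $\rho$ exactly.* The field $v^\rho$ is smooth and globally Lipschitz in $x$. Its flow $\Phi_t$ transports $p_0$ along $p_t^\rho$ to $\rho$. Choose a smooth $\chi_n:\mathbb R\to[0,1]$ that vanishes on the grid $n^{-2}\mathbb Z$ and equals $1$ at distance at least $n^{-3}$ from it. Let $\Psi_t$ be the flow of
$$\widetilde v_t(x):=v_t^\rho(x)+w_t\,\chi_n(\Phi_t^{-1}(x))\,\widetilde H_t(x).$$
This field is Lipschitz in $x$ and bounded by $6(1+|x|)$. Both flows are increasing, and they agree on the grid. Hence $|\Psi_t-\Phi_t|\le C_kn^{-2}$.

Put $\vartheta_t:=(1-n(1-t))_+$ and $\Gamma_t:=(1-\vartheta_t)\Psi_t+\vartheta_t\Phi_t$. The maps $\Gamma_t$ are increasing and bi-Lipschitz, uniformly in $t$. So $v_t:=\dot\Gamma_t\circ\Gamma_t^{-1}$ is Lipschitz in $x$, has flow $\Gamma_t$, and generates $\rho^v=\rho$. For large $n$,
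$$|v_t(x)|\le6(1+|x|+C_kn^{-2})+C_k/n\le7(1+|x|).$$

*Step 3: the residual.* The fields $v$ and $v^\rho+w\widetilde H$ differ on a set of measure $O(1/n)$ under $dt\,p_t^\rho(dx)$. Both are bounded by $7(1+|x|)$, so their $L^2$ distance tends to $0$ as $n\to\infty$.

Moreover, $t^2|H^\rho-\widetilde H|\le\mathbf 1_{|x|>R}$ and $\mathbb P(|X_t|>R)\le3e^{-R^2/2}$. Hence $\mathcal R(v)\le2C_0e^{-R^2/4}$ for large $n$. Since $R^2=(\log(1/\varepsilon))^{6/5}$, this is at most $\varepsilon$ when $\varepsilon$ is small. ∎

### B.5 Coefficient Selection

Let $(\mathsf B_T)$ be a Brownian motion independent of $X_1\sim\rho$, and put $U_T:=X_1+\mathsf B_T$. Let $\rho_T$ be the density of $U_T$, and define
$$S_T:=\nabla\log\rho_T,\qquad F_T(y):=\mathbb E[f(X_1)\mid U_T=y].$$
Write $\pi_T$, $S_T^\pi$, and $F_T^\pi$ for the same objects under $\pi$. Since $S_T(U_T)=-\mathbb E[\mathsf B_T/T\mid U_T]$, we have $\|S_T(U_T)\|\le\sqrt{d/T}$.

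With $T=T(t):=(1-t)^2/t^2$ and $k_t:=(1-t)/t^2$, we can realize $X_t=tU_T$. Then (5) becomes
$$v_t^\rho(X_t)=U_T+k_tS_T(U_T),\qquad H_t^\rho(X_t)=k_t(F_T-S_T)(U_T).\tag{14}$$
In particular, $S_T^\pi=F_T^\pi$.

**Proposition B.3.** *If $\pi$ is regular and $\rho$ has finite second moment, then*
$$W_2(\rho,\pi)\le90\,(1+KC_\pi)\int_{t_K}^1\|H_t^\rho(X_t)\|\,dt .$$

*Proof.* Let $T\le T_0:=1/(2K)=T(t_K)$. The posterior under $\pi$ is $(1/T-K)$-strongly log-concave, so its Poincaré constant is at most $2T$ (Brascamp and Lieb, 1976). The Jacobian of $F^\pi_T$ is $T^{-1}$ times the posterior covariance of $f(X_1)$ and $X_1$. Hence $S_T^\pi$ is $2K$-Lipschitz. It has mean zero under $\pi_T$, so it also has linear growth uniformly in $T$.

Put
$$D(T):=\|(S_T-S_T^\pi)(U_T)\|,\qquad\overline D(T):=\int_0^TD<\infty,\qquad h(T):=\|(F_T-S_T)(U_T)\|.$$
By time reversal (Haussmann and Pardoux, 1986), $r\mapsto U_{T-r}$ has drift $S_{T-r}$ and is driven by a Brownian motion independent of $U_T$. Use this Brownian motion to drive the SDE with drift $S^\pi_{T-r}$, started from a function $U'$ of $U_T$. Call its endpoint $X'$. Grönwall's inequality and $2KT\le1$ give
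$$\|X_1-X'\|\le e\big(\|U_T-U'\|+\overline D(T)\big).\tag{15}$$

First take $U'=U_T$. Given $U_T$, the endpoint $X'$ has the posterior law under $\pi$. Thus $(F_T-S_T^\pi)(U_T)=\mathbb E[f(X_1)-f(X')\mid U_T]$, and (15) gives $D\le h+eK\overline D$. By Grönwall's inequality,
$$\overline D(T_0)\le e^{e/2}\int_0^{T_0}h\le4\int_0^{T_0}h.$$

Next, let $U'\sim\pi_T$ be the image of $U_T$ under the optimal transport map, so that $X'\sim\pi$. Log-Sobolev constants are subadditive under convolution (Chafaï, 2004), so that of $\pi_T$ is at most $C_\pi+T$. By (11) and (15),
$$W_2(\rho,\pi)\le e\big((C_\pi+T_0)D(T)+\overline D(T_0)\big).$$
Averaging over $T\in(0,T_0)$ gives $W_2(\rho,\pi)\le2e(1+KC_\pi)\overline D(T_0)$.

Finally, $|T'(t)|=2k_t/t\le4k_t$ on $[t_K,1)$. By (14), $\int_0^{T_0}h\le4\int_{t_K}^1\|H_t^\rho(X_t)\|\,dt$. The claim follows from $32e<90$. ∎

**Proof of Theorem 3.5.** Put $\rho:=\rho^v$ and $M:=B/(1+L)$. Define the random vectors
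$$\mathsf V_t:=v_t(X_t),\qquad\mathsf A_t:=v_t^\rho(X_t),\qquad\mathsf H_t:=H_t^\rho(X_t),\qquad\mathsf E_t:=\mathsf A_t+w_t\mathsf H_t-\mathsf V_t .$$
On $[t_K,1)$ we have $\lambda_t+\zeta_t\ge\frac14$, so $\int_{t_K}^1\|\mathsf E_t\|\,dt\le4\varepsilon$. Also, (14) gives $\|\mathsf H_t\|\le2M$ there.

Fix $j\ge1$, and put $r:=2^{-j}$ and $\sigma:=r^{1/4}$. Let
$$\mathcal T:=\{t\in[t_K,1-\sigma-r]:d_j(t)=0\}.$$
The sets $\mathcal T$ and $\mathcal T+r$ are disjoint, and they cover $[t_K,1]$ except for a set of measure at most $3\sigma$.

For $t\in\mathcal T$, the time $t':=t+r$ differs from $t$ only in its $j$-th digit. So $w_t-w_{t'}=1/(4j^2)$. Subtracting the definitions of $\mathsf E_t$ and $\mathsf E_{t'}$ gives
$$\max\{\|\mathsf H_t\|,\|\mathsf H_{t'}\|\}\le4j^2\big(\|\mathsf E_t\|+\|\mathsf E_{t'}\|+\omega(t)\big),\tag{16}$$
where $\omega(t):=\|\mathsf V_t-\mathsf V_{t'}\|+\|\mathsf A_t-\mathsf A_{t'}\|+\|\mathsf H_t-\mathsf H_{t'}\|$.

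We now bound $\int_{\mathcal T}\omega$. On $[\frac12,1]$, the functions $T(t)$ and $k_t$ are bounded and Lipschitz. So the increments of $U_{T(t)}$ and $X_t$ between $t$ and $t'$ have norm at most $CM\sqrt r$. By (4), $\|\mathsf V_t-\mathsf V_{t'}\|\le CLM\sqrt r$.

Let $\mathsf N_t$ be either $F_{T(t)}(U_{T(t)})$ or $S_{T(t)}(U_{T(t)})$. For $t\le1-\sigma$, these are the conditional expectations of $f(X_1)$ and of $-\mathsf B_{T(1-\sigma)}/T(1-\sigma)$, given $(U_T)_{T\ge T(t)}$. They are therefore martingales, with norm at most $M/\sigma$. By orthogonality of increments,
$$\int_{\mathcal T}\|\mathsf N_{t+r}-\mathsf N_t\|^2dt\le\int_{[t_K,\,1-\sigma-r]}\big(\|\mathsf N_{t+r}\|^2-\|\mathsf N_t\|^2\big)dt\le\frac{rM^2}{\sigma^2}.$$
With (14) and Cauchy–Schwarz, this gives $\int_{\mathcal T}\omega\le CB\sqrt r/\sigma=CB\sigma$.

Integrating (16) and adding the uncovered set, we obtain
$$\int_{t_K}^1\|\mathsf H_t\|\,dt\le Cj^2\big(\varepsilon+B\,2^{-j/4}\big).$$
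Choose $j:=\lceil4\log_2(2+B/\varepsilon)\rceil$ and apply Proposition B.3. ∎
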